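# The Adaptivity Gap of Influence Maximization Is e/(e−1) on a Path or a Cycle, and Larger at Pathwidth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In influence maximization, one chooses $k$ seeds in a network so as to maximize the expected number of nodes reached by a random cascade. The adaptivity gap measures what is gained by observing each cascade before choosing the next seed. We consider the independent cascade model with full-adoption feedback on *$\alpha$-bounded graphs*, in which the degrees larger than two sum to at most $\alpha$. D'Angelo, Poddar, and Vinci introduced this class and bounded its gap by $\alpha/k+3.59$, and by $3.16$ when $\alpha=0$.

We show how far these bounds can be improved. For connected $\alpha$-bounded graphs with $0\le\alpha\le k$, the worst-case gap lies between
$$\frac{e}{e-1}+\Omega\Big(\frac{\alpha}{k}\Big)-O\Big(\frac1{\sqrt k}\Big)\qquad\text{and}\qquad \frac{e}{e-1}\Big(1+\frac{\alpha}{2k}\Big).$$
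Thus the optimal constant term is $\frac e{e-1}\approx1.58$, and with this constant a term linear in $\alpha/k$ is necessary. The lower bound uses planar graphs of pathwidth two, and shows that their gap is strictly larger than $\frac e{e-1}$. The upper bound shows that the gap of paths and cycles, with arbitrary probabilities in both directions, is exactly $\frac e{e-1}$. For disconnected graphs having a cycle as a component, we prove the upper bound with $1.77$ in place of $\frac e{e-1}$.

## 1 Introduction

The Influence Maximization (IM) problem [9, 11] asks for $k$ nodes of a network, called *seeds*, from which a random diffusion reaches as many nodes as possible in expectation. In the Independent Cascade (IC) model, each arc transmits influence independently with a given probability. In the adaptive version of the problem [10], seeds are chosen one at a time. Under *full-adoption feedback*, the whole cascade of a seed is seen before the next choice. The *adaptivity gap* is the worst-case ratio between the adaptive and the non-adaptive optimum.

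Chen and Peng [5] showed that the gap is at least $\frac e{e-1}$ already on directed paths. D'Angelo, Poddar, and Vinci [7] studied graphs that are close to paths. They called a graph *$\alpha$-bounded* if its degrees larger than two sum to at most $\alpha$. Examples with small $\alpha$ are subdivisions of small graphs and cycles with few chords. For this class they proved the upper bound
$$\min\Big\{k,\ \frac\alpha k+2+\frac1{1-(1-1/k)^k}\Big\},\tag{1}$$
and they obtained $\frac{3e^3}{e^3-1}\approx3.16$ for $\alpha=0$. Recently, de Azevedo and Hennebelle [8] proved an upper bound of $2$ for bidirected forests. Even for a directed path, these results leave the gap anywhere in $[\frac e{e-1},2]$.

In this paper we examine both the constant and the term $\alpha/k$ in (1).

* **Lower bound (Theorem 2).** For $k\ge2$ and $0\le \alpha\le k$, there are connected $\alpha$-bounded graphs with gap at least $\frac e{e-1}+\Omega(\alpha/k)-O(1/\sqrt k)$. They are planar and have pathwidth at most two. The same construction shows that the gap of graphs of pathwidth two is at least $\frac e{e-1}+\frac1{672}$. We have not optimized the constants.
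* **Upper bound (Theorem 5).** If an $\alpha$-bounded graph is connected, or has no cycle as a component, its gap is at most $\frac e{e-1}(1+\frac\alpha{2k})$. Every $\alpha$-bounded graph has gap at most $1.77(1+\frac\alpha{2k})$.

Consequently, connected $0$-bounded graphs have gap exactly $\frac e{e-1}$. For connected $\alpha$-bounded graphs, the excess over $\frac e{e-1}$ is $\Theta(\alpha/k)$ whenever $\alpha$ lies between a large constant times $\sqrt k$ and $k$.

The lower bound rewards the use of unreliable seeds. An adaptive policy replaces a failed seed at once, whereas a non-adaptive solution is left with a hole in its evenly spaced pattern. For the upper bound, we move one third of the seeding probability of the adaptive policy to the places where its cascades stop. We then choose evenly spaced seeds with respect to the resulting measure.

### Related Work

**Influence Maximization.** Kempe, Kleinberg, and Tardos [11] proved that the expected spread is monotone and submodular, so the greedy algorithm is a $(1-1/e)$-approximation. Golovin and Krause [10] obtained the same guarantee for the adaptive problem under full-adoption feedback. Bharathi, Kempe, and Salek [3] gave an approximation scheme for the non-adaptive problem on bidirected trees.

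**Adaptivity Gaps.** For monotone submodular objectives with independent items, the gap is $\frac e{e-1}$ under a matroid constraint [1] and $2$ under prefix-closed constraints [4]. These results do not apply to full-adoption feedback, since different cascades use the same arcs. With myopic feedback, Peng and Chen [13] proved a constant bound. In general triggering models the full-adoption gap is unbounded [6].

The works closest to ours are [5, 7, 8]. Chen and Peng [5] treated arborescences and one-directional bipartite graphs. Their directed path is the starting point of our construction. They also observed that sampling nodes independently with the marginals of the adaptive policy cannot give a bound below $2$, even on that path. Besides (1), the paper [7] proves the bound $\lceil n^{1/3}\rceil$ for all $n$-node graphs. This was improved to $O(\log n/\log\log n)$ in [8]. The latter paper also gives a lower bound of $\frac{3+\sqrt5}2$, stated for directed acyclic graphs with no restriction on degrees or width.

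We use two classical tools. One is Madow's systematic sampling [12]. The other is the form of the Azéma–Yor martingales [2], on which the variable $W$ in Lemma 7 is modelled.

### Organization of the Paper

Section 2 fixes the notation. Section 3 contains the lower bound and Section 4 the upper bound. Section 5 lists the questions that remain open. Disconnected graphs with cycle components are treated in the appendix.

## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$. Throughout,
$$\rho:=1-1/e,\qquad \lambda:=1-2/e.$$

**Independent Cascade Model.** An *influence graph* $G$ is a finite simple undirected graph in which each edge $\{u,v\}$ carries two arcs, with possibly different probabilities $p_{uv},p_{vu}\in[0,1]$. Each arc is *live* with its probability, independently of the others, and is *dead* otherwise. A seed set $S$ activates the nodes reachable from $S$ through live arcs. Their expected number is $\sigma(S)$.

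**Non-adaptive Influence Maximization.** We let $OPT_N(G,k):=\max_{|S|\le k}\sigma(S)$. We need the following consequence of submodularity.

**Claim 1** ([7])**.** *If $h\ge k$ and $|S|\le h$, then $\sigma(S)\le\frac hk\,OPT_N(G,k)$.*

**Adaptive Influence Maximization.** An adaptive policy chooses seeds sequentially. After choosing a seed, it learns the set of nodes reachable from that seed. We let $OPT_A(G,k)$ be the largest expected number of nodes activated by a policy that never uses more than $k$ seeds.

**Adaptivity Gap.** For a class $\mathcal G$ of influence graphs,
$$AG(\mathcal G,k):=\sup_{G\in\mathcal G}\frac{OPT_A(G,k)}{OPT_N(G,k)},\qquad AG(\mathcal G):=\sup_{k\ge1}AG(\mathcal G,k).$$

**$\alpha$-bounded Graphs.** Degrees, components, planarity, and pathwidth refer to the undirected graph. We call $G$ *$\alpha$-bounded* if $\sum_{v:\deg(v)>2}\deg(v)\le\alpha$. The class of connected $\alpha$-bounded influence graphs is denoted by $\mathcal C_\alpha$. Thus $\mathcal C_0$ consists of the paths and the cycles.

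## 3 Lower Bound for α-bounded Graphs

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $b\ge0$ and $k\ge21b+2$, there is a connected, planar, $(160001\,b)$-bounded influence graph $G$ of pathwidth at most two such that*
$$\frac{OPT_A(G,k)}{OPT_N(G,k)}\ge\frac e{e-1}+\frac b{32k}-\frac C{\sqrt k}.$$

We first describe the graph. Let $\mu:=2000k$ and $\varepsilon:=1/25$, and let $\Lambda>20b$ be an integer that is fixed below. Arcs that are not mentioned have probability $0$.

* The *main path* is a sequence of subpaths called *runs*. Run $r$ has a parameter $\delta_r$ and consists of $\mu\delta_r$ nodes, the first of which is its *head*. Forward arcs inside a run have probability $1$. The arc from the last node of run $r$ to the head of run $r+1$ has probability $1-\delta_r$.
* The first $40000\,b$ runs have $\delta_r=1/2000$. They are divided into $b$ *blocks* of $40000$ consecutive runs. They are followed by $(\Lambda-20b)\mu$ runs with $\delta_r=1/\mu$. Hence $\sum_r\delta_r=\Lambda$, and the main path has $\mu\Lambda$ nodes.
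* Each block has a *prize*, which is a separate path of $\mu/4$ nodes whose forward arcs have probability $1$. Its first node is the *hub* of the block.
* Each run in a block has a separate node called its *relay*. The relay has an arc of probability $1-\varepsilon$ to the head of the run, and an arc of probability $1/10$ to the hub.

Only hubs and the heads in blocks can have degree larger than two. Their degrees sum to at most $40001+3\cdot40000=160001$ per block.

To bound the pathwidth, sweep along the main path. Keep in the bag the current node, the current hub, and either the current relay or the next node. At the end of a block, keep the current node and sweep along the prize. All bags have at most three nodes. So $G$ has pathwidth at most two, and in particular it is planar.

Let $\pi$ be the following policy, for now without a budget. It visits the runs in order. When it finds the head of the current run inactive, it takes two steps:

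1. If the run lies in a block whose hub is inactive, it seeds the relay of the run.
2. If the head is still inactive, it seeds the head.

Let $\theta$ be the expected number of hubs activated by $\pi$. This number is at most $b$ and does not depend on $\Lambda$. We set
$$\Lambda:=\lfloor k-1-0.4\,\theta\rfloor,\qquad Q:=\Lambda+\theta/4.$$
Since $k\ge21b+2$, we have $\Lambda>20b$, as required.

**Lemma 3.** *We have $\theta\ge(1-e^{-2})b$ and $OPT_A(G,k)\ge\mu\,(Q-O(\sqrt k))$.*

*Proof.* Let $D_r$ indicate that the arc of the main path entering run $r$ is dead, with $D_1:=1$. The policy finds the head of run $r$ inactive exactly when $D_r=1$. A hub stays inactive only if no run of its block has both $D_r=1$ and a live arc from its relay to the hub. This has probability at most $(1-1/20000)^{40000}\le e^{-2}$, which gives the first claim.

The policy activates the whole main path, so its expected spread is at least $\mu Q$. Let $N$ be the number of seeds it uses. Each seeded relay activates a new hub with probability $1/10$, so $10\theta$ relays are seeded in expectation. Each of them is followed by step 2 with probability $\varepsilon$. Therefore
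$$\mathbb E[N]=\sum_r\mathbb E[D_r]+10\varepsilon\theta\le1+\Lambda+0.4\,\theta\le k.$$

The contributions to $N$ of the blocks and of the remaining runs depend on disjoint sets of arcs, and so they are independent. A block contributes at most twice a sum of independent indicators of total mean at most $21$. Its contribution thus has variance $O(1)$. The remaining runs have total variance at most $\Lambda+1$. Hence $\mathrm{Var}(N)=O(k)$ and $\mathbb E[(N-k)_+]=O(\sqrt k)$.

Given any history, a new seed activates at most $1+\mu/4+\mu\le2\mu$ new nodes in expectation. Stopping $\pi$ after $k$ seeds therefore loses at most $2\mu\,\mathbb E[(N-k)_+]=\mu\cdot O(\sqrt k)$. ∎

**Lemma 4.** *We have $OPT_N(G,k)\le\mu\,(\rho Q-b/80+2)$.*

*Proof.* Let $|S|\le k$. Moving a seed to the head of its run, or to the hub of its prize, does not decrease the spread. So we assume that $S$ consists of heads, relays, and hubs.

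*The main path.* List the heads and relays in $S$ as $s_1,\dots,s_m$, so that their runs satisfy $r(1)\le\dots\le r(m)$. Let $r(m+1)$ be the number of runs plus one. For $i\in[m]$ define
$$d_i:=-\sum_{r(i)\le r<r(i+1)}\ln(1-\delta_r),\qquad u_i:=1-e^{-d_i},\qquad w_i:=(\rho-u_i)_+,$$
and put $u_0:=1$ and $w_0:=0$.

The runs $r(i),\dots,r(i+1)-1$ can be reached only through the head of run $r(i)$. Given that this head is active, their expected number of active nodes is
$$\mu\sum_{r(i)\le r<r(i+1)}\delta_r\prod_{r(i)\le t<r}(1-\delta_t)=\mu u_i.$$
Suppose that $s_i$ is a relay and $u_{i-1}u_i>0$. Then $s_i$ is the only seed associated with run $r(i)$. The head of that run is inactive if the arc from $s_i$ is dead and, when $i>1$, some arc between the heads of runs $r(i-1)$ and $r(i)$ is dead. This has probability $\varepsilon u_{i-1}$. Hence the expected spread $\sigma_{\rm main}$ on the main path satisfies
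$$\frac{\sigma_{\rm main}}\mu\le\sum_{i=1}^m u_i-\varepsilon\sum_{i:\ s_i\text{ is a relay}}u_{i-1}u_i.\tag{2}$$

With $t=e^{1-d_i}\le e$, we have $\lambda+d_i/e-u_i=(t-1-\ln t)/e$ and $\rho-u_i=(t-1)/e$. The quantity $t-1-\ln t$ is nonnegative, and it is at least $(t-1)^2/(2e)$ for $t\in[1,e]$. Thus
$$u_i\le\lambda+d_i/e-w_i^2/2.\tag{3}$$
Moreover, $u_{i-1}u_i\ge(\rho-w_{i-1})(\rho-w_i)\ge\rho^2-\rho(w_{i-1}+w_i)$. Since $w^2/4-\varepsilon\rho w\ge-\varepsilon^2\rho^2$ for all $w$, we get
$$\varepsilon u_{i-1}u_i+\frac{w_{i-1}^2+w_i^2}4\ge\varepsilon\rho^2(1-2\varepsilon)\ge0.0147.\tag{4}$$
Finally, $\sum_id_i\le\sum_r(\delta_r+\delta_r^2)\le\Lambda+b/100+k/\mu$. Let $J$ be the number of relays in $S$. Each $w_i^2/4$ occurs at most twice when (4) is summed over the relays. So (2)–(4) give
$$\frac{\sigma_{\rm main}}\mu\le\lambda m+\frac{\Lambda+b/100+k/\mu}e-0.0147\,J.\tag{5}$$

*The prizes.* A prize whose hub is a seed contributes $\mu/4\le\lambda\mu$. Any other prize contributes $\mu(1-0.9^j)/4$, where $j$ is the number of seeded relays in its block. For every integer $j\ge0$,
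$$(1-0.9^j)/4-0.0147\,j\le0.029.\tag{6}$$
Indeed, the increments $0.025\cdot0.9^j-0.0147$ are positive exactly for $j\le5$, and the value at $j=6$ is less than $0.02894$.

*The total.* At most $k$ relays are active. Adding them to (5) and (6), and then using $k\le\Lambda+2+0.4\,\theta$ and $\lambda+1/e=\rho$, we obtain
$$\frac{\sigma(S)}\mu\le\lambda k+\frac\Lambda e+0.0327\,b+1\le\rho Q-\Big(\frac\rho4-0.4\lambda\Big)\theta+0.0327\,b+2.$$
By Lemma 3, $(\rho/4-0.4\lambda)\theta\ge0.0523\,(1-e^{-2})\,b\ge0.0452\,b$. The claim follows. ∎

*Proof of Theorem 2.* By taking $C$ large, we may assume that $k$ is large. Then $k/2\le Q\le k$ and $b\le k/21$. Lemmas 3 and 4 give
$$\frac{OPT_A(G,k)}{OPT_N(G,k)}\ge\frac Q{\rho Q-b/80}-O\Big(\frac1{\sqrt k}\Big)\ge\frac1\rho+\frac b{80\rho^2k}-O\Big(\frac1{\sqrt k}\Big).$$
It remains to note that $80\rho^2<32$. ∎

## 4 Upper Bound for α-bounded Graphs

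**Theorem 5.** *Let $G$ be an $\alpha$-bounded influence graph and let $k\ge1$.*

*(i) If $G$ is connected, or no component of $G$ is a cycle, then*
$$OPT_A(G,k)\le\frac e{e-1}\Big(1+\frac\alpha{2k}\Big)OPT_N(G,k).$$

*(ii) In all cases, the same inequality holds with $1.77$ in place of $\frac e{e-1}$.*

Let $H$ be the set of nodes of degree larger than two, so that $|H|\le\alpha/3$. Split each node of $H$ into one copy per incident edge, and call the copies *terminals*. There are at most $\alpha$ terminals. The components of the split graph are the cycle components of $G$, together with paths whose endpoints may be terminals.

Fix an optimal adaptive policy $\pi^*$. We define an auxiliary process on the split graph, with the same live arcs as $G$. First, all terminals are seeded simultaneously and their cascades are run. Then the seeds that $\pi^*$ chooses in $G$ are processed in order. Those that lie in $H$ or are already active are skipped. The nodes of each component are numbered consecutively, and each cascade is followed first in the increasing direction and then in the decreasing one. After each step, every node outside $H$ that $\pi^*$ has reached is active in this process.

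Fix a component, with nodes $1,\dots,n$. Let $x_i$ be the probability that $i$ is seeded in the auxiliary process. Let $f_i$ and $g_i$ be the probabilities that $i$ is activated by $i-1$ and by $i+1$, respectively. We extend these sequences to $\mathbb Z$, by zeros for a path and periodically for a cycle. Over all components, the values $x_i$ of the non-terminals sum to at most $k$. Components with $x\equiv0$ are never reached, and we discard them.

**Lemma 6.** *Node $i$ is activated with probability $a_i:=f_i+x_i+g_i\le1$. Moreover, for all arcs of the component,*
$$f_{i+1}\le p_{i,i+1}(f_i+x_i),\qquad g_{i-1}\le p_{i,i-1}(g_i+x_i).$$

*Proof.* The three ways of activating $i$ exclude one another. Node $i$ can activate $i+1$ only if the arc $(i,i+1)$ is live and $i$ was seeded or activated by $i-1$. Until $i$ is active, this arc affects neither the auxiliary process nor the feedback of the seeds already processed. So the two events are independent. The other inequality follows in the same way. ∎

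Define
$$r_i:=f_i+x_i-f_{i+1}\ge0,\qquad \ell_i:=g_i+x_i-g_{i-1}\ge0.$$
These are the probabilities that a cascade has its right end, or its left end, at $i$. We will sample seeds according to the weights
$$y_i:=\frac23x_i+\frac16(r_{i-1}+\ell_{i+1}).\tag{7}$$

By telescoping, $\sum_{i\in[n]}r_i=\sum_{i\in[n]}\ell_i=\sum_{i\in[n]}x_i$. So $\sum_{i\in[n]} y_i$ equals $\sum_{i\in[n]} x_i$ on a cycle, and $\sum_{i\in[n]} x_i-(r_n+\ell_1)/6$ on a path. If node $1$ is a terminal, then $x_1=\ell_1=1$ and $y_1\ge2/3$, and similarly for node $n$. Each terminal therefore adds at most $1-\frac16-\frac23=\frac16$ to the weight of the non-terminals. Summing over all components,
$$\sum_{i\text{ non-terminal}}y_i\le k+\alpha/6.\tag{8}$$

The shift from $x$ to $y$ compensates for the overlap between influence arriving from the left and from the right. The next inequality makes this precise, with one pair of variables for each side of a node.

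Let $X\ge0$ and $U\in[0,1]$ be random variables. We call $(X,U)$ *balanced with start $\gamma\ge0$* if $M:=X+U$ satisfies $M\ge\gamma$ and
$$\mathbb E[U\,h(M)]=\int_\gamma^\infty h(s)\,\mathbb P[M>s]\,ds\tag{9}$$
for every bounded measurable $h\ge0$.

**Lemma 7.** *Let $(X_1,U_1)$ and $(X_2,U_2)$ be independent balanced pairs, with starts $\gamma_1,\gamma_2$ such that $\gamma:=\gamma_1+\gamma_2\le1$. Put $X:=X_1+X_2$ and $M:=X+U_1+U_2$. Then*
$$Z:=\min\Big\{1,\ \frac23X+\frac13(M-1)_+\Big\}$$
*satisfies $\mathbb E[Z]\ge\rho\gamma$.*

*Proof.* Let $M_j:=X_j+U_j$ and $P_j(s):=\mathbb P[M_j>s]$. For $m\ge1$ let
$$\kappa(m):=\int_{\gamma_1}^{m-\gamma_2}P_1(s)P_2(m-s)\,ds.$$
Define
$$\Phi(m):=\begin{cases}\rho m&0\le m\le1,\\ m-e^{m-2}&1<m\le2,\\ 1&m>2,\end{cases}\qquad \omega(m):=\begin{cases}0&0\le m\le1,\\ e^{m-2}-\frac13&1<m\le2,\\ (\frac83-m)_+&m>2.\end{cases}$$
The function $\Phi$ is nondecreasing and continuously differentiable, and $\omega\ge0$ because $e<3$. Set
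$$W:=\Phi(M)-(U_1+U_2)\,\Phi'(M).$$

*Step 1: the mean of $W$.* Condition on the second pair and apply (9) to the first. This gives $\mathbb E[U_1\Phi'(M)]=\mathbb E[\Phi(M)-\Phi(\gamma_1+M_2)]$. The symmetric identity holds for $U_2$. Hence
$$\begin{aligned}\mathbb E[W]&=\mathbb E\big[\Phi(\gamma_1+M_2)+\Phi(M_1+\gamma_2)-\Phi(M_1+M_2)\big]\\&=\Phi(\gamma)-\mathbb E\int_{\gamma_1}^{M_1}\!\!\int_{\gamma_2}^{M_2}\Phi''(s+t)\,dt\,ds\\&=\rho\gamma+\int_1^2e^{m-2}\kappa(m)\,dm.\end{aligned}\tag{10}$$

*Step 2: a pointwise bound.* We claim that
$$Z\ge W-U_1U_2\,\omega(M).\tag{11}$$
Put $d:=1-U_1-U_2$. Then $X=M-1+d$ and $d=(1-U_1)(1-U_2)-U_1U_2\ge-U_1U_2$.

* If $M\le1$, then $Z=\frac23X\ge\rho X=W$.
* If $1<M\le2$, then $Z=\min\{1,M-1+\frac23d\}$ and $W=M-1+d(1-e^{M-2})$. We have $1\ge\Phi(M)\ge W$, and also $M-1+\frac23d-W=d\,\omega(M)\ge-U_1U_2\,\omega(M)$.
* If $M>2$, then $W=1$ and $Z\ge1-\big(\frac23U_1U_2-(M-2)\big)_+\ge1-U_1U_2\,\omega(M)$, since $U_1U_2\le1$.

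This proves (11). Applying (9) to each pair in turn gives $\mathbb E[U_1U_2\,\omega(M)]=\int_1^\infty\omega(m)\kappa(m)\,dm$. Together with (10) and (11), this yields
$$\mathbb E[Z]-\rho\gamma\ge\frac13\int_1^2\kappa(m)\,dm-\int_2^{8/3}\Big(\frac83-m\Big)\kappa(m)\,dm.\tag{12}$$

*Step 3: the decay of $\kappa$.* Since $U_j\le1$, identity (9) gives, for $s\ge\gamma_j$ and $t>0$,
$$P_j(s)-P_j(s+t)\ge\int_s^{s+t}P_j(u)\,du\ge t\,P_j(s+t).$$
Applying this on finer and finer subdivisions shows that $P_j(s+t)\le e^{-t}P_j(s)$. So $\tilde P_j(t):=e^tP_j(\gamma_j+t)$ is nonincreasing for $t\ge0$. With $z=m-\gamma$,
$$\kappa(m)=ze^{-z}\int_0^1\tilde P_1(tz)\,\tilde P_2((1-t)z)\,dt.$$
The integral is nonincreasing in $m$. As $\gamma\le1$, so is $(m-\gamma)/(m-1)$ for $m>1$. Hence $\kappa(m)e^m/(m-1)$ is nonincreasing on $(1,\infty)$.

It follows that $\kappa(m)\ge\kappa(2)(m-1)e^{2-m}$ on $(1,2]$, and that $\kappa(m)\le\kappa(2)(m-1)e^{2-m}\le\kappa(2)$ for $m\ge2$. The right-hand side of (12) is therefore at least
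$$\kappa(2)\Big(\frac{e-2}3-\frac29\Big),$$
which is nonnegative because $e>8/3$. ∎

We now return to the fixed component. Define the reduced probabilities
$$q_{i,i+1}:=\frac{f_{i+1}}{f_i+x_i},\qquad q_{i,i-1}:=\frac{g_{i-1}}{g_i+x_i},$$
with $0/0:=0$. For $v\in[n]$, let $I_v=\{A,\dots,B\}$ be the random set of integers that reach $v$ when the arcs of $\mathbb Z$ are live with these probabilities. The endpoints $A\le v\le B$ are independent. On a path, $I_v\subseteq[n]$. On a cycle, some $r_i$ and some $\ell_i$ are positive, so $I_v$ is almost surely finite.

By Lemma 6, the reduced probabilities do not exceed the true ones. We can thus couple $I_v$ with the live arcs of $G$ so that every node of $I_v$ (taken modulo $n$ on a cycle) reaches $v$. On a cycle, it suffices to couple the $n-1$ nearest arcs in each direction.

**Lemma 8.** *For every $v\in[n]$, the weight $y(I_v):=\sum_{i=A}^By_i$ satisfies $\mathbb E[\min\{1,y(I_v)\}]\ge\rho\,a_v$.*

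*Proof.* We build two balanced pairs. Let $X_1:=\sum_{i=A}^vx_i$. Given $A=i$, set $U_1:=0$ if $f_i=0$. Otherwise draw $U_1$ from $[f_i,f_i+r_{i-1}]$ with density proportional to $u^{-2}$. (If $f_i>0$ and $r_{i-1}=0$, the event $A=i$ has probability zero.) In both cases $U_1\le f_{i-1}+x_{i-1}\le1$.

We check that $(X_1,U_1)$ is balanced with start $f_v+x_v$. For $i\le v$ write $\xi_i:=\sum_{j=i}^vx_j$ and $m_i:=\xi_i+f_i$. Then $m_v=f_v+x_v$ and $m_{i-1}=m_i+r_{i-1}$. On the event $A=i$, the variable $M_1:=X_1+U_1$ lies in $[m_i,m_{i-1}]$.

Let $\Pi_i:=\mathbb P[A\le i]$. If $f_i>0$, then $\Pi_{i-1}=\Pi_if_i/(f_i+r_{i-1})$. So at a point $s=\xi_i+u\in(m_i,m_{i-1})$, the density of $M_1$ is $\Pi_if_i/u^2$, the value of $U_1$ is $u$, and
$$\mathbb P[M_1>s]=\Pi_if_i\Big(\frac1u-\frac1{f_i+r_{i-1}}\Big)+\Pi_{i-1}=\frac{\Pi_if_i}u.$$
Thus the two sides of (9) agree on this interval. If $f_i=0$, then $A\ge i$ and $M_1\le m_i$ almost surely. The possible atom of $M_1$ at $m_i$ has $U_1=0$, so it contributes to neither side. This proves (9).

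Similarly, let $X_2:=\sum_{i=v+1}^Bx_i$, and draw $U_2$ from $[g_B,g_B+\ell_{B+1}]$ by the same rule. The pair $(X_2,U_2)$ is balanced with start $g_v$ and is independent of $(X_1,U_1)$. The two starts sum to $a_v\le1$. Let $X$, $M$, and $Z$ be as in Lemma 7.

By telescoping, and since $a_A,a_B\le1$,
$$\sum_{i=A}^{B-1}r_i=X+f_A-(f_B+x_B)\ge X+f_A+g_B-1,$$
$$\sum_{i=A+1}^{B}\ell_i=X+g_B-(g_A+x_A)\ge X+f_A+g_B-1.$$
Both sums are also nonnegative. So (7) gives
$$y(I_v)\ge\frac23X+\frac13\Big((X+f_A+g_B-1)_++\frac{r_{A-1}}2+\frac{\ell_{B+1}}2\Big).$$
On the other hand,
$$(M-1)_+\le(X+f_A+g_B-1)_++(U_1-f_A)+(U_2-g_B).$$
Since $u^{-2}$ is decreasing, the last two terms have conditional means at most $r_{A-1}/2$ and $\ell_{B+1}/2$. Therefore
$$y(I_v)\ge\mathbb E\Big[\frac23X+\frac13(M-1)_+\ \Big|\ A,B\Big].$$
By Jensen's inequality, $\min\{1,y(I_v)\}\ge\mathbb E[Z\mid A,B]$. Lemma 7 completes the proof. ∎

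*Proof of Theorem 5(i).* Suppose first that no component of $G$ is a cycle. Assign to the non-terminal nodes consecutive half-open segments of the real line, of lengths $y_i$. Start at $0$, and proceed path by path in the order of the nodes. By (8), all segments lie in $[0,k+\alpha/6)$.

Draw $\eta$ uniformly from $[0,1)$, independently of the live arcs. Let $S$ consist of $H$ and of the nodes whose segments meet $\eta+\mathbb Z$.

Consider $v\notin H$ and condition on $I_v$. If $I_v$ contains a terminal, then $H$ activates $v$. Otherwise the segments of $I_v$ form an interval of length $y(I_v)$, which meets $\eta+\mathbb Z$ with probability $\min\{1,y(I_v)\}$. By Lemma 8, $S$ activates $v$ with probability at least $\rho a_v$. The policy $\pi^*$ activates $v$ with probability at most $a_v$. Since $H\subseteq S$, we get
$$\mathbb E[\sigma(S)]\ge\rho\cdot OPT_A(G,k).$$

The number $N$ of points of $\eta+\mathbb Z$ in $[0,k+\alpha/6)$ is at least $k$ and has mean $k+\alpha/6$. As $|S|\le N+|H|$, Claim 1 gives
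$$\mathbb E[\sigma(S)]\le\frac{k+\alpha/6+\alpha/3}k\,OPT_N(G,k)=\Big(1+\frac\alpha{2k}\Big)OPT_N(G,k).\tag{13}$$
This proves the bound.

It remains to consider the case in which $G$ is a single cycle. Arrange the segments on a circle of length $\sum_iy_i\le k$. Take $k$ equally spaced points with a uniformly random rotation, and let $S$ consist of the nodes whose segments contain a point. Then $|S|\le k$, and $S$ meets $I_v$ with probability at least $\min\{1,y(I_v)\}$. This includes the case in which $I_v$ covers the whole cycle. Lemma 8 gives $OPT_N(G,k)\ge\rho\cdot OPT_A(G,k)$. ∎

Part (ii) is proved in the appendix. Combining Theorems 2 and 5 gives the results announced in the introduction.

**Corollary 9.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$ and $0\le\alpha\le k$,*
$$\frac e{e-1}+c_1\frac\alpha k-\frac{c_2}{\sqrt k}\ \le\ AG(\mathcal C_\alpha,k)\ \le\ \frac e{e-1}+0.8\,\frac\alpha k.$$
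*In particular, $AG(\mathcal C_0)=\frac e{e-1}$. The class of planar graphs of pathwidth at most two has adaptivity gap at least $\frac e{e-1}+\frac1{672}$.*

*Proof.* The upper bound is Theorem 5(i). For the lower bound, apply Theorem 2 with
$$b=\min\{\lfloor\alpha/160001\rfloor,\lfloor(k-2)/21\rfloor\}\ge\alpha/160001-2.$$
For the last statement, take $k=21b+2$ and let $b\to\infty$. ∎

## 5 Future Works

For disconnected graphs with cycle components our bound is not tight: the gap of the full class of $0$-bounded graphs is only placed in $[\frac e{e-1},1.77]$. The loss comes from cycles that receive a fractional expected number of seeds, and we expect the lower end to be correct.

Corollary 9 does not determine the second-order term when $\alpha=O(\sqrt k)$. Nor do our bounds determine the gap when $\alpha/k$ is unbounded, a regime that contains all graphs.

It also remains open whether some tree has gap larger than $\frac e{e-1}$. Our construction needs the cycles through the hubs. For in-arborescences and bidirected forests, the best bounds we know are still $\frac e{e-1}$ [5] and $2$ [8].

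## A Missing Proofs of Section 4

### A.1 Proof of Theorem 5(ii)

Lay out the non-terminal nodes of the paths as in part (i). For each cycle component, append one further segment of length $T:=\sum_iy_i=\sum_ix_i$, where the sums run over that cycle. By (8), all segments still lie in $[0,k+\alpha/6)$.

Write $T=m+\varphi$ with $m=\lfloor T\rfloor$. The number $N'$ of points of $\eta+\mathbb Z$ in the segment of the cycle equals $m+1$ with probability $\varphi$, and $m$ otherwise. We will place at most $N'$ seeds on the cycle, so (13) remains valid. The analysis of $H$ and of the paths is unchanged. It therefore suffices to obtain expected spread at least $\frac1{1.77}\sum_va_v$ on each cycle.

*Case $T\le1.77$.* Let $u$ maximize $\sigma(\{u\})$ on the cycle. Given any history, the arcs between inactive nodes have their original distribution. So a seed on the cycle activates at most $\sigma(\{u\})$ new nodes in expectation, and $\sum_va_v\le T\sigma(\{u\})$. We seed $u$ whenever $N'\ge1$. The expected spread is then $\min\{1,T\}\,\sigma(\{u\})\ge\frac1{1.77}\sum_va_v$.

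*Case $T>1.77$.* Use $N'\ge1$ equally spaced points on a circle of length $T$, with an independent uniform rotation. If $I_v$ covers the cycle, it contains a seed. Otherwise, when $y(I_v)=t$, it contains a seed with probability
$$\psi(t):=(1-\varphi)\min\Big\{1,\frac{mt}T\Big\}+\varphi\min\Big\{1,\frac{(m+1)t}T\Big\}.$$
The function $\psi$ is concave and nondecreasing, and $\psi(0)=0$. Hence $\psi(t)\ge\psi(1)\min\{1,t\}$, where $\psi(1)=1-\varphi(1-\varphi)/T$.

If $m\ge2$, then $\varphi(1-\varphi)/T\le\varphi(1-\varphi)/(2+\varphi)\le5-2\sqrt6<0.102$. If $m=1$, then $\varphi>0.77$, and $\varphi(1-\varphi)/T\le0.77\cdot0.23/1.77<0.102$. By Lemma 8, each node $v$ of the cycle is activated with probability at least $0.898\,\rho\,a_v\ge a_v/1.77$. ∎
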